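# Global Convergence of Gradient Descent in MMD GAN Without Conditions on the Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mroueh and Nguyen proved that gradient descent in a gradient regularized MMD GAN converges, provided a nondegeneracy condition holds at every iterate. Later global results for smooth kernels and general targets also assume a property of the unknown trajectory. We analyze the same iteration under hypotheses on the data and the initialization only. On the torus, for Gaussian and Matérn kernels and any smooth positive target density, we prove that the loss after $\ell$ steps is at most $C\exp(-2\sum_{j<\ell}\varepsilon_j)+\beta$. Here the $\varepsilon_j$ are the learning rates and $\beta$ is the initial regularization parameter. The initial law need not be close to the target. Our hypothesis on the generator holds with high probability for a wide two-layer network with all weights trained. For the Gaussian kernel, both the width and the number of iterations are polylogarithmic in the accuracy. The proof rests on a stability estimate that is uniform as $\beta\to0$.

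## 1 Introduction

An MMD GAN [8, 12] trains a generator so that its law $q_\theta$ approaches a target $p$ in maximum mean discrepancy. The loss $\mathcal F(q_\theta)=\frac12\mathrm{MMD}(p,q_\theta)^2$ is convex in the law but not in $\theta$, and it is difficult to show that gradient descent makes it small.

Mroueh and Nguyen [15] penalize the witness function by a parametric energy $\langle f,D_\theta f\rangle_{\mathcal H}$. Their Theorem 9 bounds the loss of the resulting descent. It assumes that, at every iterate, the witness function keeps a fixed angle with the null space of $D_\theta$. Its rate involves the smallest nonzero eigenvalue of $D_\theta$ along the trajectory. Neither quantity is controlled in terms of the data. The recent global results of Kang et al. [11] and Tian et al. [19] replace these conditions by others, again imposed along the trajectory.

We prove convergence of the iteration of [15] with no such condition. Our contributions are the following.

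- In Section 3 we show, for general kernels and generators, that the descent follows any sufficiently accurate approximate solution. The constants do not deteriorate as the regularization vanishes.
- In Section 4 we construct such solutions on the torus and obtain our main result, Theorem 7. Down to an arbitrarily small floor, the loss decays at the rate that [15] derives for an idealized flow whose witness functions need not exist.
- In Section 5 we verify the hypothesis on the generator for wide networks and for Sobolev descent. With a Gaussian kernel, accuracy $\beta$ requires $\mathrm{polylog}(1/\beta)$ steps. The conditional bound of [19] for Sobolev descent is at best $\tilde O(1/\beta)$.

Section 6 discusses related work. All proofs are in the Appendix.

## 2 Preliminaries

Let $\mathcal H$ be the RKHS of a bounded kernel $k$ on $\mathbb R^d$. We write $\mu_q$ for the mean embedding of $q$, and $q(\psi)=\int\psi\,dq$. Let $\Theta$ be a convex open subset of a Hilbert space, usually $\mathbb R^P$. Let $\nu$ be a probability measure on a latent space $\mathcal Z$, and $q_\theta=(G_\theta)_\#\nu$. As in [15], for $\psi\in\mathcal H$ put
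$$L_\theta\psi=\nabla_\theta\,q_\theta(\psi),\qquad D_\theta=L_\theta^\top L_\theta .$$
We use the following seminorm and inner product:
$$[\psi]=\|\nabla\psi\|_\infty+\mathrm{Lip}(\nabla\psi),\qquad \langle f,\psi\rangle_{\theta,\beta}=\langle L_\theta f,L_\theta\psi\rangle+\beta\langle f,\psi\rangle_{\mathcal H}.$$

We assume that, for some $A\ge1$ and all $\psi\in\mathcal H$ and $\theta,\theta'\in\Theta$,
$$[\psi]\le A\|\psi\|_{\mathcal H},\qquad \|L_\theta\psi\|\le A[\psi],\qquad \|(L_\theta-L_{\theta'})\psi\|\le A\|\theta-\theta'\|[\psi].\tag{1}$$
These bounds follow from the Lipschitz conditions on $k$, $\nabla k$, $G_\theta$ and its Jacobian assumed in [15, Theorem 9]. They imply
$$|q_{\theta+v}(\psi)-q_\theta(\psi)-\langle v,L_\theta\psi\rangle|\le\tfrac A2\|v\|^2[\psi].\tag{2}$$

The iteration of [15] is
$$f_\ell=(D_{\theta_\ell}+\beta_\ell I)^{-1}\mu_{p-q_{\theta_\ell}},\qquad \theta_{\ell+1}=\theta_\ell+\varepsilon_\ell L_{\theta_\ell}f_\ell.\tag{3}$$
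We have set their penalty weight $\alpha_\ell>0$ to $1$, since the iterates depend only on $\varepsilon_\ell/\alpha_\ell$ and $\beta_\ell/\alpha_\ell$. This is a damped Levenberg–Marquardt iteration for the equation $\mu_{q_\theta}=\mu_p$. The witness function $f_\ell$ is characterized by
$$\langle f_\ell,\psi\rangle_{\theta_\ell,\beta_\ell}=p(\psi)-q_{\theta_\ell}(\psi)\qquad\text{for all }\psi\in\mathcal H.\tag{4}$$

## 3 Stability of the Parametric Regularized Descent

We use a schedule with two phases. The first takes small steps at fixed regularization. The second allows steps of order one and increases the regularization.

**Definition 1 (Schedule).** Let $\beta\in(0,1]$, $\varepsilon\in(0,\frac12]$ and $\kappa\ge2$. Let $n$ be the least integer with $(1-\varepsilon)^n\le\kappa^{-2}$. A *$(\beta,\varepsilon,\kappa)$-schedule* has $\varepsilon_\ell=\varepsilon$ for $\ell<n$ and $\beta_\ell=\beta$ for $\ell\le n$. For $\ell\ge n$, the rate $\varepsilon_\ell\in(0,\frac12]$ is arbitrary and $\beta_{\ell+1}=\beta_\ell(1-\varepsilon_\ell)^{-2}$.

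We write $r_\ell=\prod_{j<\ell}(1-\varepsilon_j)$. Then
$$\tfrac12\kappa^{-2}\le r_n\le\kappa^{-2},\qquad (n+1)\varepsilon\le1+2\log\kappa.\tag{5}$$

Next we define approximate solutions of (3). Their witness functions are chosen in advance.

**Definition 2 (Guide).** A *guide* of length $n'\le n$ and defect $\zeta$ is a sequence $h_0,\dots,h_{n'}\in\mathcal H$ with the following properties. Put $\bar\theta_0=\theta_0$ and $\bar\theta_{\ell+1}=\bar\theta_\ell+\varepsilon L_{\bar\theta_\ell}h_\ell$. For all $\ell\le n'$, the unit ball around $\bar\theta_\ell$ lies in $\Theta$, and for all $\psi\in\mathcal H$:

- (a) $[h_\ell]+\sqrt\beta\,\|h_\ell\|_{\mathcal H}\le Ar_\ell$;
- (b) $|\langle h_\ell,\psi\rangle_{\bar\theta_\ell,\beta}-p(\psi)+q_{\bar\theta_\ell}(\psi)|\le\zeta[\psi]$;
- (c) $[\psi]\le A\kappa\|\psi\|_{\bar\theta_\ell,\beta}$.

Condition (c) always holds when $\kappa\ge\beta^{-1/2}$. For the Gaussian kernel we will obtain it with $\kappa$ a power of $\log(1/\beta)$.

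**Theorem 3 (The Descent Follows Its Guide).** There is a constant $C_A$, depending only on $A$, such that the following holds. Assume (1), $\kappa\ge C_A$ and $\varepsilon\le\zeta\le C_A^{-1}\kappa^{-4}$. Suppose that a guide of length $n'$ and defect $\zeta$ exists. Run (3) with a $(\beta,\varepsilon,\kappa)$-schedule.

i) For $\ell\le n'$ we have $\|\theta_\ell-\bar\theta_\ell\|\le\kappa^{-2}$.

ii) If $n'=n$, then $(\theta_\ell)$ converges, $\|\theta_\ell-\bar\theta_n\|\le C_A\kappa^{-2}$ for $\ell\ge n$, and
$$\mathcal F(q_{\theta_\ell})\le C_A\,r_\ell^2+\beta\qquad\text{for all }\ell\ge0.$$

**Intuition for the estimate.** The Lipschitz bounds for the update (3) blow up as $\beta\to0$, so a direct Grönwall argument fails. In continuous time, put $u=f-h$ and let $g$ solve $\dot g=u-g$ with $g(0)=0$. Then $\mu_{q_\theta}-\mu_{q_{\bar\theta}}\approx-\beta g$. The leading term of $\frac{d}{dt}\|\theta-\bar\theta\|^2$ is therefore $-2\beta\langle g,u\rangle_{\mathcal H}$, and it cancels against a term of $\frac{d}{dt}\beta\|g\|_{\mathcal H}^2$. We thus work with the energy $\|\theta-\bar\theta\|^2+\beta\|g\|_{\mathcal H}^2$. Up to the factor $\beta$, it is modeled on the Riemannian metric $d_{1,\beta}$ of [15].

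## 4 Non-Asymptotic Global Convergence of Gradient Descent in MMD GAN

**Kernels.** From now on, distributions are viewed on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. We write $dx$ for normalized Lebesgue measure and $W_1$ for the Wasserstein distance on $\mathbb T^d$. The kernel is $k(x,y)=\sum_{\xi\in\mathbb Z^d}\hat k(\xi)e^{i\xi\cdot(x-y)}$ with $\hat k$ even and positive. Thus $\|\psi\|_{\mathcal H}^2=\sum|\hat\psi(\xi)|^2/\hat k(\xi)$.

We assume one of the following conditions for some $b\ge1$, and define $\kappa=\kappa(\beta)$ accordingly.

- **(K1)** $b^{-1}(1+|\xi|)^{-b}\le\hat k(\xi)\le b(1+|\xi|)^{-2s}$ with $s>\frac d2+2$. We put $\kappa^4=\beta^{-(d+2)/(s-1)}$.
- **(K2)** $b^{-1}e^{-b|\xi|^b}\le\hat k(\xi)\le b\,e^{-|\xi|^\gamma/b}$ with $\gamma>0$. We put $\kappa^4=(\log\frac1\beta)^{2(d+2)/\gamma}$.

Class (K1) contains every periodized Matérn kernel that satisfies the smoothness hypothesis of [15, Theorem 9]. Class (K2) with $\gamma=2$ contains the periodized Gaussian kernels and their finite sums.

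**Lemma 4.** There is $C=C(k)$ such that, for $\beta\le1/e$ and $\psi\in\mathcal H$,
$$[\psi]\le C\|\psi\|_{\mathcal H},\qquad [\psi]^2\le C\kappa^2\big(\|\nabla\psi\|_{L^2}^2+\beta\|\psi\|_{\mathcal H}^2\big).$$

**An Approximate Continuous Descent.** Let $\rho_0>0$ and $\rho_*\ge0$ be $C^\infty$ probability densities, and let
$$\sigma_t=e^{-t}\rho_0+(1-e^{-t})\rho_*.$$
We transport mass along this path by Moser's construction [14], with a correction for $\beta>0$.

**Proposition 5.** Suppose $\rho_*>0$, let $\beta$ be small, and put $T=1+2\log\kappa$. For $t\in[0,T]$ there are smooth probability densities $\rho_t\ge1/C$ starting at $\rho_0$, smooth functions $\phi_t$, and $\tilde\phi_t\in\mathcal H$ such that
$$\partial_t\rho_t+\mathrm{div}(\rho_t\nabla\phi_t)=0,\qquad\|\rho_t-\sigma_t\|_\infty\le C\beta,\tag{6}$$
$$[\phi_t]+[\partial_t\phi_t]+[\tilde\phi_t]+\sqrt\beta\,\|\tilde\phi_t\|_{\mathcal H}\le Ce^{-t},\qquad[\phi_t-\tilde\phi_t]\le\delta e^{-t},\tag{7}$$
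$$\Big|\int\nabla\tilde\phi_t\cdot\nabla\psi\,\rho_t\,dx+\beta\langle\tilde\phi_t,\psi\rangle_{\mathcal H}-\int\psi\,(\rho_*-\rho_t)\,dx\Big|\le\delta[\psi]\quad\text{for all }\psi\in\mathcal H.\tag{8}$$
Here $C=C(k,\rho_0,\rho_*)$, and $\delta=o(\kappa^{-4})$ as $\beta\to0$. If only $\rho_*\ge0$, the same holds for any fixed $T$, with constants depending also on $T$.

**Generators.** Let $\|\cdot\|_\nu$ be the norm of $L^2(\nu;\mathbb R^d)$. Suppose that $\theta\mapsto G_\theta$ is differentiable into this space, with derivative $T_\theta$. The operator $\Gamma_\theta=T_\theta T_\theta^\top$ has as its kernel the matrix mass of [15], which is the neural tangent kernel [10] of the generator. We ask that it be close to the identity on Lipschitz fields at initialization.

**Definition 6 (Local Generator).** Let $\eta\in(0,1)$, and let $\Theta$ be the open ball of radius $1/\eta$ around $\theta_0$. The generator is *$\eta$-local at $\theta_0$* if
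$$\|T_{\theta_0}\|\le2,\qquad\|T_\theta-T_{\theta'}\|\le\eta\|\theta-\theta'\|\quad\text{on }\Theta,$$
and if every Lipschitz field $V:\mathbb T^d\to\mathbb R^d$ satisfies
$$\|(\Gamma_{\theta_0}-I)(V\circ G_{\theta_0})\|_\nu\le\eta\big(\|V\|_\infty+\mathrm{Lip}\,V\big).$$

This property involves neither the target nor the iterates.

**Theorem 7 (Global Convergence).** Let $k$ satisfy (K1) or (K2), and let $\rho_0,\rho_*$ be any positive $C^\infty$ probability densities. There is $C=C(k,\rho_0,\rho_*)$ such that the following holds.

Let $0<\beta\le1/C$ and $0<\varepsilon,\eta\le C^{-1}\kappa^{-4}$. Suppose that the generator is $\eta$-local at $\theta_0$, and that
$$W_1(q_{\theta_0},\rho_0)\le\eta,\qquad W_1(p,\rho_*)\le\eta.$$
Run (3) with a $(\beta,\varepsilon,\kappa)$-schedule. Then $(\theta_\ell)$ stays in $\Theta$ and converges. For all $\ell\ge0$,
$$\mathcal F(q_{\theta_\ell})\le C\exp\Big(-2\sum_{j<\ell}\varepsilon_j\Big)+\beta,\tag{9}$$
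$$W_1(q_{\theta_\ell},p)\le W_1(\rho_0,\rho_*)\exp\Big(-\sum_{j<\ell}\varepsilon_j\Big)+C\kappa^{-2}.\tag{10}$$
If $\rho_*$ is allowed to vanish, then for every $T>0$ the bound (10) holds for $\ell\le T/\varepsilon$, with $C$ depending also on $T$.

The measures $p$ and $q_{\theta_0}$ need not have densities. For example, $p$ may be the empirical measure of a large sample from $\rho_*$. Taking $T$ large and then $\beta$ small, the last assertion gives any prescribed accuracy for smooth targets whose modes have disjoint supports.

**Remark 1 (Comparison with [15]).** The bound of [15, Theorem 9] decays like $\exp(-\sum\varepsilon_j\chi_j)$ and requires $\varepsilon_j\lesssim\beta_j$. There $\chi_j\le\lambda_j/\beta_j$, where $\lambda_j$ is the least nonzero eigenvalue of $D_{\theta_j}$. Each step therefore contributes $O(\lambda_j)$ to the exponent.

For the Gaussian kernel, $[\psi]^2\le Ce^{-cR^2}\|\psi\|_{\mathcal H}^2$ whenever $\hat\psi$ vanishes on $\{|\xi|\le R\}$. By (1) and the min-max principle, $\lambda_j\le C\exp(-c(\operatorname{rank}D_{\theta_j})^{2/d})$. That bound thus degenerates rapidly for expressive generators, even when its angle condition holds. The bound (9) does not depend on the rank, and it allows steps of order $(\log\frac1\beta)^{-d-2}$ from the start.

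**Remark 2 (A floor is necessary).** With $P<\infty$ parameters, the closure of $\{\mu_{q_\theta}:\theta\in\Theta\}$ is a Lipschitz image of a closed $P$-dimensional ball. The embeddings of the admissible targets $p$ form an infinite-dimensional convex set. Hence no bound tending to zero can hold for all of them.

## 5 Particular Generators: Wide Networks and Sobolev Descent

**Two-Layer Networks.** Let $\nu$ be uniform on $\mathcal Z=(0,1)^d$, and put
$$G_\theta(z)=2\pi z+\Lambda\sqrt{\frac2N}\sum_{i=1}^Na_i\cos(\omega_i\cdot z+b_i),\qquad\Lambda^2=\Big(\frac{M^2}{2\pi}\Big)^{d/2}.\tag{11}$$
All weights $\theta=(a_i,\omega_i,b_i)_{i\le N}\in\mathbb R^{(2d+1)N}$ are trained. Initially $a_i=0$, while $\omega_i\sim\mathcal N(0,M^2I)$ and $b_i\sim\mathrm{Unif}[0,2\pi]$ are independent, as for random Fourier features [17]. Thus $q_{\theta_0}$ is uniform on $\mathbb T^d$.

**Proposition 8.** Let $\eta,\tau\in(0,1)$ and $M=16\pi^2d/\eta^2$. There is $C_d$, depending only on $d$, such that if $N\ge C_d\,\tau^{-1}\eta^{-4d-2}$, then (11) is $\eta$-local at $\theta_0$ with probability at least $1-\tau$.

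**Corollary 9.** Let $k$ satisfy (K1) or (K2), let $p$ have a positive $C^\infty$ density, and let $\beta$ be small. With probability at least $1-\tau$, the descent (3) on a network (11) of width $O(\tau^{-1}\kappa^{16d+8})$ achieves $\mathcal F\le2\beta$ after $O(\kappa^4\log\kappa+\log\frac1\beta)$ steps, and keeps this accuracy afterwards. The number of steps is

- $O\big((\log\frac1\beta)^{d+2}\log\log\frac1\beta\big)$ for a Gaussian kernel;
- $O\big(\beta^{-(d+2)/(s-1)}\log\frac1\beta\big)$ for a Matérn kernel with RKHS $H^s$.

**Sobolev Descent.** Take $L^2(\nu;\mathbb R^d)$ as the parameter space and $G_\theta=\theta$. Then $\Gamma_\theta=I$, so this generator is $\eta$-local at every point and for every $\eta$. The iteration (3) becomes
$$q_{\ell+1}=(\mathrm{id}+\varepsilon_\ell\nabla f_\ell)_\#q_\ell,$$
where $f_\ell$ is penalized by $\int|\nabla f|^2dq_\ell+\beta_\ell\|f\|_{\mathcal H}^2$. This is Sobolev descent [16, 19]. Theorem 7 applies to it, including the finite particle version in which $\nu$ has finite support. At the population level the floor can be removed.

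**Corollary 10.** Let $k$ satisfy (K1) or (K2). Let $q_0$ have a positive $C^\infty$ density, and let $p$ have any $C^\infty$ density. There is a sequence $(\varepsilon_\ell,\beta_\ell)$ for which Sobolev descent satisfies $W_1(q_\ell,p)\to0$ and $\mathcal F(q_\ell)\to0$.

## 6 Related Work

**MMD GAN.** The algorithm and the operators $L_\theta$, $D_\theta$ are due to Mroueh and Nguyen [15]. Kang et al. [11] prove global convergence of a preconditioned parametric descent with varying bandwidth. They assume gradient dominance and a projection residual bound at every iterate. Other results concern special models, such as linear discriminators [3] or particular parametric families [1].

**Gradient Regularized Flows.** Sobolev descent was introduced by Mroueh, Sercu and Raj [16]. The closest result to ours is that of Tian et al. [19]. They work on $\mathbb R^d$ and assume a source condition of order $a\le1$, uniformly along the iterates. They reach accuracy $\beta$ in $\tilde O(\beta^{-1/a})$ steps. On the torus, Theorem 7 needs no such assumption. It also needs fewer steps under (K2), and under (K1) when $s>d+3$. The global results of [2, 5] likewise contain conditions on the trajectory.

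**Wasserstein Gradient Flows.** For the unregularized nonparametric flow, global convergence is known for the singular Coulomb kernel [4, 6]. For smoother Sobolev kernels on the torus, Chizat et al. [6] prove convergence when the initial discrepancy is small. Lin and Rigollet [13] prove global convergence for smooth kernels when the target is uniform. We need neither a small initial discrepancy nor a uniform target. Our result concerns the regularized descent, however, and does not settle the question for their flow.

**Techniques.** Strang [18] proved convergence of nonlinear schemes by combining a corrected approximate solution with a stability estimate, and we follow that strategy. Our second phase is an argument of Newton–Kantorovich type. Proposition 8 is a lazy training estimate in the sense of [7, 10], although the map $\theta\mapsto\mu_{q_\theta}$ remains nonlinear in this regime. The main new ingredient is the energy estimate behind Theorem 3.

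## 7 Conclusion

Gradient descent in the regularized MMD GAN of [15] reaches any prescribed accuracy under hypotheses that are fixed before training. In exchange for removing the conditions on the trajectory, Theorem 7 assumes a periodic kernel, data close to smooth densities, and a local generator. Its constant depends on the densities and on the dimension. Non-periodic domains, targets on submanifolds, generators with a fixed smoothing tangent kernel, and stochastic updates are not covered.

## References

1. I. Alon, A. Globerson, A. Wiesel. On the optimization landscape of maximum mean discrepancy. arXiv:2110.13452.
2. M. Arbel, A. Korba, A. Salim, A. Gretton. Maximum mean discrepancy gradient flow. NeurIPS, 2019.
3. Y. Balaji et al. Understanding overparameterization in generative adversarial networks. arXiv:2104.05605.
4. S. Boufadène, F.-X. Vialard. On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy. SIAM J. Math. Anal., 2025.
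5. Z. Chen, A. Mustafi, P. Glaser, A. Korba, A. Gretton, B. K. Sriperumbudur. (De)-regularized maximum mean discrepancy gradient flow. arXiv:2409.14980.
6. L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.
7. L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
8. G. K. Dziugaite, D. M. Roy, Z. Ghahramani. Training generative neural networks via maximum mean discrepancy optimization. UAI, 2015.
9. D. Gilbarg, N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.
10. A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
11. S. S. Kang, L. Sharrock, X. Cheng, F.-X. Briol, Z. Chen. A gradient flow perspective on minimum MMD estimation. arXiv:2607.03871.
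12. C.-L. Li, W.-C. Chang, Y. Cheng, Y. Yang, B. Póczos. MMD GAN: towards deeper understanding of moment matching network. NeurIPS, 2017.
13. Z. Lin, P. Rigollet. Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies. arXiv:2609.27008.
14. J. Moser. On the volume elements on a manifold. Trans. Amer. Math. Soc. 120, 1965.
15. Y. Mroueh, T. Nguyen. On the convergence of gradient descent in GANs: MMD GAN as a gradient flow. arXiv:2011.02402.
16. Y. Mroueh, T. Sercu, A. Raj. Sobolev descent. AISTATS, 2019.
17. A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.
18. G. Strang. Accurate partial difference methods II: non-linear problems. Numer. Math. 6, 1964.
19. C. Tian, B. K. Sriperumbudur, A. Gretton, Z. Chen. Sobolev regularized MMD gradient flow. arXiv:2605.11884.

## Appendix A: Proofs

### A.1 Stability of the Parametric Regularized Descent

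**Proof of Theorem 3.** In this proof, $C$ and the constants in $O(\cdot)$ depend only on $A$. We choose $C_A$ last, large in terms of them.

Write $L_\ell,q_\ell$ for $L_{\theta_\ell},q_{\theta_\ell}$, and $\bar L_\ell,\bar q_\ell$ for the same objects at $\bar\theta_\ell$. Write $\langle\cdot,\cdot\rangle_\ell$ for $\langle\cdot,\cdot\rangle_{\theta_\ell,\beta_\ell}$.

By (1), $\|\psi\|_{\bar\theta_j,\beta}\le\|\psi\|_{\theta,\beta}+A\|\theta-\bar\theta_j\|[\psi]$. Combining this with (c) gives, for $j\le n'$ and $\beta'\ge\beta$,
$$\|\theta-\bar\theta_j\|\le(2A^2\kappa)^{-1}\quad\Longrightarrow\quad\theta\in\Theta\ \text{ and }\ [\psi]\le2A\kappa\|\psi\|_{\theta,\beta'}.\tag{12}$$

*Part i).* Define
$$w_\ell=\theta_\ell-\bar\theta_\ell,\qquad u_\ell=f_\ell-h_\ell,\qquad g_0=0,\quad g_{\ell+1}=(1-\varepsilon)g_\ell+\varepsilon u_\ell,$$
$$E_\ell=\|w_\ell\|^2+\beta\|g_\ell\|_{\mathcal H}^2,\qquad s_\ell=r_\ell+\kappa^{-1}.$$
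We prove by induction on $\ell\le n'$ that
$$E_j\le\kappa^{-4}\ \text{ for }j\le\ell,\qquad\|u_j\|_j\le1\ \text{ for }j<\ell.\tag{13}$$
This is trivial for $\ell=0$. Assume it for $\ell$. Then (12) applies to $\theta_0,\dots,\theta_\ell$. By (1) and (a), both $\|h_j\|_j$ and $\|\bar L_jh_j\|$ are at most $A^2r_j$ for $j\le\ell$. In particular $\|L_jf_j\|\le1+A^2$ for $j<\ell$.

*Step 1: the difference of the laws.* For $j<\ell$, (2), (4), (b) and $\varepsilon\le\zeta$ give
$$q_{j+1}(\psi)-q_j(\psi)=\varepsilon\big(p(\psi)-q_j(\psi)-\beta\langle f_j,\psi\rangle_{\mathcal H}\big)+O(\varepsilon\zeta[\psi]),$$
$$\bar q_{j+1}(\psi)-\bar q_j(\psi)=\varepsilon\big(p(\psi)-\bar q_j(\psi)-\beta\langle h_j,\psi\rangle_{\mathcal H}\big)+O(\varepsilon\zeta[\psi]).$$
Put $\Delta_j=q_j(\psi)-\bar q_j(\psi)+\beta\langle g_j,\psi\rangle_{\mathcal H}$. Subtracting, we get $\Delta_{j+1}=(1-\varepsilon)\Delta_j+O(\varepsilon\zeta[\psi])$. Since $\Delta_0=0$,
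$$q_\ell(\psi)-\bar q_\ell(\psi)=-\beta\langle g_\ell,\psi\rangle_{\mathcal H}+O(\zeta[\psi]).\tag{14}$$

*Step 2: the witness function.* By (1) and (a),
$$|\langle h_\ell,\psi\rangle_\ell-\langle h_\ell,\psi\rangle_{\bar\theta_\ell,\beta}|\le2A^2\|w_\ell\|[h_\ell][\psi]\le C\kappa^{-2}r_\ell[\psi].$$
By (5), $\zeta\le\kappa^{-4}\le2\kappa^{-2}r_\ell$. Hence (4), (b) and (14) give
$$\langle u_\ell,\psi\rangle_\ell=\beta\langle g_\ell,\psi\rangle_{\mathcal H}+O(\kappa^{-2}r_\ell[\psi]).$$
Take $\psi=u_\ell$ and use (12). This yields
$$\|u_\ell\|_\ell\le\sqrt{E_\ell}+C\kappa^{-1}r_\ell\le Cs_\ell/\kappa.$$
The right side is at most $1$ for large $\kappa$, as (13) requires at the next index. Using (12), (a) and $\kappa^{-2}\le2r_\ell$, we also obtain
$$[u_\ell]+[f_\ell]+\sqrt\beta\,\|u_\ell\|_{\mathcal H}\le Cs_\ell,\qquad\|f_\ell\|_\ell\le C_1r_\ell,\tag{15}$$
where $C_1$ depends only on $A$.

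*Step 3: the energy.* Let $\ell<n'$. We have
$$w_{\ell+1}=w_\ell+\varepsilon\bar L_\ell u_\ell+\varepsilon(L_\ell-\bar L_\ell)f_\ell.$$
By (1) and (15),
$$\|w_{\ell+1}\|^2\le\|w_\ell\|^2+2\varepsilon\langle w_\ell,\bar L_\ell u_\ell\rangle+C\varepsilon s_\ell\|w_\ell\|^2+C\varepsilon^2s_\ell^2.$$
Apply (2) at $\bar\theta_\ell$ with $v=w_\ell$, and then (14), both with $\psi=u_\ell$. This gives
$$\langle w_\ell,\bar L_\ell u_\ell\rangle=-\beta\langle g_\ell,u_\ell\rangle_{\mathcal H}+O\big(s_\ell(\|w_\ell\|^2+\zeta)\big).$$
Next expand $\|g_{\ell+1}\|_{\mathcal H}^2$. Since $-2\langle g_\ell,u_\ell\rangle_{\mathcal H}\le\|g_\ell\|_{\mathcal H}^2+\|u_\ell\|_{\mathcal H}^2$ and $(1-\varepsilon)^2+\varepsilon^2\le1$,
$$\beta\|g_{\ell+1}\|_{\mathcal H}^2\le\beta\|g_\ell\|_{\mathcal H}^2+2\varepsilon\beta\langle g_\ell,u_\ell\rangle_{\mathcal H}+2\varepsilon^2\beta\|u_\ell\|_{\mathcal H}^2.$$
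When we add the two estimates, the terms in $\langle g_\ell,u_\ell\rangle_{\mathcal H}$ cancel. Since $s_\ell\le2$ and $\varepsilon\le\zeta$, we are left with
$$E_{\ell+1}+\zeta\le(1+C\varepsilon s_\ell)(E_\ell+\zeta).$$
The same inequality holds at all earlier indices. By (5),
$$\sum_{j\le n}\varepsilon s_j\le1+(1+2\log\kappa)/\kappa\le3.$$
Therefore $E_{\ell+1}\le e^{3C}\zeta\le\kappa^{-4}$ once $C_A\ge e^{3C}$. This closes the induction. It proves i), and it proves (15) for all $\ell\le n'$.

*Part ii).* Put $m_j=\|f_j\|_j$ and $v_j=L_jf_j$, so that $\|v_j\|\le m_j$. We claim that $m_j\le2C_1r_j$ for all $j$. For $j\le n$ this follows from (15).

Assume the claim up to an index $\ell\ge n$. Since $\varepsilon_jr_j=r_j-r_{j+1}$,
$$\sum_{j=n}^{\ell}\|\theta_{j+1}-\theta_j\|\le\sum_{j=n}^\ell\varepsilon_jm_j\le2C_1\kappa^{-2}.\tag{16}$$
So $\theta_n,\dots,\theta_{\ell+1}$ lie within $(1+2C_1)\kappa^{-2}$ of $\bar\theta_n$, and (12) applies to them for large $\kappa$.

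Let $n\le j\le\ell$. The schedule gives $\beta_j=(1-\varepsilon_j)\sqrt{\beta_j\beta_{j+1}}$. By (2), (4) and then (1),
$$\begin{aligned}p(\psi)-q_{j+1}(\psi)&=(1-\varepsilon_j)\langle v_j,L_j\psi\rangle+\beta_j\langle f_j,\psi\rangle_{\mathcal H}+O(\varepsilon_j^2m_j^2[\psi])\\&=(1-\varepsilon_j)\Big(\langle v_j,L_{j+1}\psi\rangle+\sqrt{\beta_j\beta_{j+1}}\,\langle f_j,\psi\rangle_{\mathcal H}\Big)+O(\varepsilon_jm_j^2[\psi]).\end{aligned}$$
Take $\psi=f_{j+1}$. By (4) the left side equals $m_{j+1}^2$. By Cauchy–Schwarz the large bracket is at most $m_jm_{j+1}$. With (12) and $\varepsilon_j\le\frac12$ we obtain
$$m_{j+1}\le(1-\varepsilon_j)\,m_j\,(1+C\kappa\varepsilon_jm_j).$$
Iterating and using (16), we get $m_{\ell+1}\le C_1r_{\ell+1}e^{2CC_1/\kappa}\le2C_1r_{\ell+1}$ for large $\kappa$. This proves the claim. The assertions about $(\theta_\ell)$ follow from (16).

Finally, $\mu_{p-q_\ell}=(D_{\theta_\ell}+\beta_\ell I)f_\ell$, and $\|D_{\theta_\ell}\|\le A^4$ by (1). Hence
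$$\mathcal F(q_\ell)\le\tfrac12(A^4+\beta_\ell)m_\ell^2\le2C_1^2(A^4+\beta_\ell)r_\ell^2.$$
For $\ell\le n$ we have $\beta_\ell\le1$. For $\ell\ge n$ we have $\beta_\ell r_\ell^2=\beta r_n^2\le\beta\kappa^{-4}$. Since $2C_1^2\kappa^{-4}\le1$ for large $\kappa$, the bound in ii) follows. ∎

### A.2 Non-Asymptotic Global Convergence

**Proof of Lemma 4.** We have $[\psi]\le2\sum_{\xi\ne0}|\xi|^2|\hat\psi(\xi)|$. The first bound follows by Cauchy–Schwarz, because $\sum|\xi|^4\hat k(\xi)<\infty$.

For the second bound, it suffices by Cauchy–Schwarz to show that the following sum is $O(\kappa^2)$:
$$\sum_{\xi\ne0}\frac{|\xi|^4}{|\xi|^2+\beta/\hat k(\xi)}\le CR^{d+2}+\frac1\beta\sum_{|\xi|>R}|\xi|^4\hat k(\xi)\qquad(R\ge1).$$
Under (K1), take $R=\beta^{-1/(2s-2)}$. The last term is at most $C\beta^{-1}R^{d+4-2s}=CR^{d+2}$, and $R^{d+2}=\kappa^2$.

Under (K2), take $R^\gamma=2b\log\frac1\beta$. Then $R^{d+2}=C\kappa^2$. For $|\xi|>R$ we have $\hat k(\xi)\le b\beta e^{-|\xi|^\gamma/(2b)}$, so the last term is bounded. ∎

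**Proof of Proposition 5.** In both cases of the statement, $\sigma_t\ge1/C$ on $[0,T]$, and $\beta(1+T)\le1$ for small $\beta$. We write $O_\infty(a)$ for a function whose $C^j(\mathbb T^d)$ norm is at most $C_ja$ for every $j$, uniformly in $t$ and $\beta$.

For a smooth $\rho>0$ and a smooth $g$ of mean zero, let $S(\rho,g)$ be the mean zero solution of $-\mathrm{div}(\rho\nabla\phi)=g$. The energy estimate and the Schauder estimates [9, Chapters 6 and 8] give $\|S(\rho,g)\|_{C^j}\le C\|g\|_{C^j}$ for $j\ge2$. Here $C$ depends only on $d$, $j$, $\min\rho$ and $\|\rho\|_{C^j}$. If $\phi=S(\rho,g)$, then
$$S(\rho',g')-\phi=S\big(\rho',\,g'-g+\mathrm{div}((\rho'-\rho)\nabla\phi)\big),\qquad\partial_t\phi=S\big(\rho,\,\partial_tg+\mathrm{div}(\partial_t\rho\,\nabla\phi)\big).\tag{17}$$
The second identity applies to data depending smoothly on $t$.

Put $\chi_t=S(\sigma_t,\partial_t\sigma_t)$. Since $\partial_t\sigma_t=\rho_*-\sigma_t=e^{-t}(\rho_*-\rho_0)$, both $\chi_t$ and $\partial_t\chi_t$ are $O_\infty(e^{-t})$.

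Let $\mathcal K$ be the Fourier multiplier with symbol $\hat k$. The expression inside the absolute value in (8) equals $\int\psi\,\mathcal R_t\,dx$, where
$$\mathcal R_t=-\mathrm{div}(\rho_t\nabla\tilde\phi_t)+\beta\mathcal K^{-1}\tilde\phi_t-(\rho_*-\rho_t).$$
In both constructions below $\tilde\phi_t$ has mean zero, and hence so does $\mathcal R_t$. Thus $|\int\psi\,\mathcal R_t\,dx|\le C\|\mathcal R_t\|_\infty[\psi]$, and it suffices to bound $\|\mathcal R_t\|_\infty$.

*Case (K1).* Since $1/\hat k$ grows polynomially, $\mathcal K^{-1}$ preserves $O_\infty$ bounds. Define
$$\rho_t=\sigma_t-\beta\int_0^te^{t'-t}\,\mathcal K^{-1}\chi_{t'}\,dt'.$$
Then $\rho_t$ has mass one and
$$\partial_t\rho_t=\rho_*-\rho_t-\beta\mathcal K^{-1}\chi_t.$$
The function $\rho_t-\sigma_t$ and its first two time derivatives are $O_\infty(\beta(1+t)e^{-t})$. In particular $\rho_t\ge1/C$ for small $\beta$.

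Put $\phi_t=\tilde\phi_t=S(\rho_t,\partial_t\rho_t)$. Then (6) holds. By (17) and $\beta(1+T)\le1$, both $\phi_t$ and $\partial_t\phi_t$ are $O_\infty(e^{-t})$, which gives (7). Also by (17), $\phi_t-\chi_t=O_\infty(\beta)$. Therefore
$$\mathcal R_t=\beta\mathcal K^{-1}(\phi_t-\chi_t)=O_\infty(\beta^2).$$
We may take $\delta=C\beta^2$. This is $o(\kappa^{-4})$ because $(d+2)/(s-1)<2$.

*Case (K2).* Take $\rho_t=\sigma_t$ and $\phi_t=\chi_t$, so that (6) holds. Let $\tilde\phi_t$ be the Fourier truncation of $\chi_t$ to $\{|\xi|\le R\}$, where $bR^b=\frac12\log\frac1\beta$. On this set $1/\hat k\le b\beta^{-1/2}$.

The Fourier coefficients of $e^t\chi_t$ decay faster than every power, uniformly in $t$. Hence, for every $j$,
$$\tilde\phi_t-\chi_t=O_\infty(R^{-j}e^{-t}),\qquad\beta\mathcal K^{-1}\tilde\phi_t=O_\infty(\sqrt\beta\,e^{-t}),\qquad\beta\|\tilde\phi_t\|_{\mathcal H}^2\le C\sqrt\beta\,e^{-2t}.$$
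Moreover $\mathcal R_t=-\mathrm{div}(\sigma_t\nabla(\tilde\phi_t-\chi_t))+\beta\mathcal K^{-1}\tilde\phi_t$. So (7) and (8) hold with $\delta=C_j(R^{-j}+\sqrt\beta)$. This is $o(\kappa^{-4})$ once we fix $j>2b(d+2)/\gamma$. ∎

**Proof of Theorem 7.** Assume $\varepsilon,\eta\le c\kappa^{-4}$, where $c\le1$ will be fixed below. The constants $C$ in this proof do not depend on $c$, $\beta$, $\varepsilon$, $\eta$, $p$ or the generator. We take $\beta$ small throughout, so that $\kappa$ is large.

On $\Theta$ we have $\|T_\theta\|\le3$ and $L_\theta\psi=T_\theta^\top(\nabla\psi\circ G_\theta)$. Hence
$$\|L_\theta\psi\|\le3[\psi],\qquad\|(L_\theta-L_{\theta'})\psi\|\le9\|\theta-\theta'\|[\psi].$$
With Lemma 4, this gives (1).

Put $t_\ell=\ell\varepsilon$. Since $\log(1-\varepsilon)\ge-\varepsilon-\varepsilon^2$ and $n\varepsilon^2\le1$, we have $e^{-t_\ell}\le3r_\ell$ for $\ell\le n$. Take $n'=n$ for the main assertion. For the last assertion take $n'=\lfloor T/\varepsilon\rfloor$, which is at most $n$ for small $\beta$. We show that
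$$h_\ell=\tilde\phi_{t_\ell}\qquad(\ell\le n')$$
is a guide. Put $\zeta_0=\varepsilon+\eta+\delta$, so that $\zeta_0\le3\kappa^{-4}$.

*Step 1: condition (a).* This follows from (7). It implies, by induction, that
$$\|\bar\theta_\ell-\theta_0\|\le3\sum_{j<\ell}\varepsilon[h_j]\le C.$$
Since $1/\eta\ge\kappa^4$, the unit ball around $\bar\theta_\ell$ lies in $\Theta$. Also $\|\Gamma_{\bar\theta_\ell}-\Gamma_{\theta_0}\|\le C\eta$.

*Step 2: comparison with the flow.* Let $Y_t$ be the flow of the periodic field $\nabla\phi_t$ on $\mathbb R^d$. It descends to $\mathbb T^d$. By (6) and (7),
$$(Y_t)_\#\rho_0=\rho_t,\qquad\mathrm{Lip}\,Y_t\le C,\qquad|\partial_t^2Y_t|\le Ce^{-t}.$$
Put $X_\ell=Y_{t_\ell}\circ G_{\theta_0}$, $\bar G_\ell=G_{\bar\theta_\ell}$ and $e_\ell=\|\bar G_\ell-X_\ell\|_\nu$.

For $\psi\in\mathcal H$, replace $\bar G_\ell$ by $X_\ell$, then replace $\Gamma_{\bar\theta_\ell}$ by $\Gamma_{\theta_0}$, and then apply Definition 6 to $V=\nabla\psi\circ Y_{t_\ell}$. This gives
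$$\|\Gamma_{\bar\theta_\ell}(\nabla\psi\circ\bar G_\ell)-\nabla\psi\circ X_\ell\|_\nu\le C(e_\ell+\eta)[\psi].\tag{18}$$
For $\ell<n'$, Taylor's formula gives, in $L^2(\nu;\mathbb R^d)$,
$$\bar G_{\ell+1}=\bar G_\ell+\varepsilon\,\Gamma_{\bar\theta_\ell}(\nabla h_\ell\circ\bar G_\ell)+O(\varepsilon^2e^{-t_\ell}),$$
$$X_{\ell+1}=X_\ell+\varepsilon\,\nabla\phi_{t_\ell}\circ X_\ell+O(\varepsilon^2e^{-t_\ell}).$$
By (7) and (18), $e_{\ell+1}\le e_\ell+C\varepsilon e^{-t_\ell}(e_\ell+\zeta_0)$. Since $e_0=0$ and $\sum_\ell\varepsilon e^{-t_\ell}\le2$, we conclude that $e_\ell\le C\zeta_0$.

The law of $X_\ell$ is within $C\eta$ of $\rho_{t_\ell}$ in $W_1$. Therefore
$$W_1(q_{\bar\theta_\ell},\rho_{t_\ell})\le C\zeta_0.\tag{19}$$
For $f,\psi\in\mathcal H$ we have
$$\langle L_{\bar\theta_\ell}f,L_{\bar\theta_\ell}\psi\rangle=\langle\Gamma_{\bar\theta_\ell}(\nabla f\circ\bar G_\ell),\nabla\psi\circ\bar G_\ell\rangle_\nu.$$
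Using (18) and $\mathrm{Lip}(\nabla f\cdot\nabla\psi)\le[f][\psi]$, we obtain
$$\Big|\langle L_{\bar\theta_\ell}f,L_{\bar\theta_\ell}\psi\rangle-\int\nabla f\cdot\nabla\psi\,\rho_{t_\ell}\,dx\Big|\le C\zeta_0[f][\psi].\tag{20}$$

*Step 3: conditions (b) and (c).* Combine (8), (19), the hypothesis $W_1(p,\rho_*)\le\eta$, and (20) with $f=h_\ell$. This gives (b) with $\zeta=C\zeta_0\ge\varepsilon$.

By Lemma 4, the bound $\rho_t\ge1/C$, and (20),
$$[\psi]^2\le C\kappa^2\|\psi\|_{\bar\theta_\ell,\beta}^2+C\kappa^2\zeta_0[\psi]^2.$$
Since $\kappa^2\zeta_0\le3\kappa^{-2}$, the last term can be absorbed for small $\beta$. This gives (c).

*Step 4: conclusion.* We have verified (1) and (a)–(c) with a constant $A$ independent of $c$ and $\beta$. Moreover $\zeta\kappa^4\le C(2c+\delta\kappa^4)$. Choose $c$ and then the upper bound on $\beta$ so that $\zeta\kappa^4\le1/C_A$ and $\kappa\ge C_A$. Theorem 3 now applies. When $n'=n$, it gives the convergence of $(\theta_\ell)$ and (9), since $r_\ell\le\exp(-\sum_{j<\ell}\varepsilon_j)$.

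For (10), let $\ell\le n'$ and apply the triangle inequality along the chain
$$q_{\theta_\ell},\quad q_{\bar\theta_\ell},\quad\rho_{t_\ell},\quad\sigma_{t_\ell},\quad\rho_*,\quad p.$$
The successive $W_1$ distances are at most $3\kappa^{-2}$, $C\zeta_0$, $C\beta$, $e^{-t_\ell}W_1(\rho_0,\rho_*)$ and $\eta$. Since $\beta\le\kappa^{-2}$ for small $\beta$, this proves (10) for $\ell\le n'$.

If $n'=n$ and $\ell>n$, then Theorem 3 ii) and $e^{-t_n}\le3\kappa^{-2}$ give $W_1(q_{\theta_\ell},p)\le C\kappa^{-2}$. This proves (10) in the remaining range. ∎

### A.3 Particular Generators

**Proof of Proposition 8.** At $\theta_0$, only the derivatives in the $a_i$ are nonzero. So $\Gamma_{\theta_0}$ acts on each coordinate through the scalar kernel
$$\frac{2\Lambda^2}N\sum_{i=1}^N\cos(\omega_i\cdot z+b_i)\cos(\omega_i\cdot z'+b_i).$$
Its variance is at most $4\Lambda^4/N$. Its mean is $\Lambda^2e^{-M^2|z-z'|^2/2}$, the density of $\mathcal N(0,M^{-2}I)$ at $z-z'$. Let $\bar\Gamma$ be the operator with this mean kernel. Then $\|\bar\Gamma\|\le1$.

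Apply Markov's inequality to the squared Hilbert–Schmidt norm of the scalar difference. It gives $\|\Gamma_{\theta_0}-\bar\Gamma\|\le\eta/2$ with probability at least $1-\tau$, provided $N\ge16\Lambda^4/(\tau\eta^2)$. This is the stated condition, since $\Lambda^4$ is a constant multiple of $\eta^{-4d}$. On this event $\|T_{\theta_0}\|^2\le\frac32$.

Let $U(z)=V(2\pi z)$, and let $Z$ be a standard Gaussian vector. Then
$$|\bar\Gamma U(z)-U(z)|\le\frac{2\pi\sqrt d}M\,\mathrm{Lip}\,V+\|V\|_\infty\,\mathbb P(z+Z/M\notin\mathcal Z).$$
The last probability is at most $1$, and its integral over $\mathcal Z$ is at most $d/M$. Hence
$$\|\bar\Gamma U-U\|_\nu\le2\pi\sqrt{d/M}\,\big(\|V\|_\infty+\mathrm{Lip}\,V\big)=\tfrac\eta2\big(\|V\|_\infty+\mathrm{Lip}\,V\big).$$
This proves the last condition of Definition 6.

On $\Theta$ we have $|a_i|\le1/\eta$, and different neurons have disjoint parameters. Therefore
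$$|\partial_\theta^2G_\theta(z)[v,v']|\le C\Lambda N^{-1/2}\eta^{-1}\|v\|\|v'\|,$$
with $C=C(d)$. The coefficient is at most $\eta$ once $N\ge C'(d)\,\eta^{-2d-4}$. This holds because $2d+4\le4d+2$. ∎

**Proof of Corollary 9.** Apply Theorem 7 with $\rho_0=1$, $\rho_*=p$ and $\varepsilon=\eta=C^{-1}\kappa^{-4}$. Take $\varepsilon_\ell=\frac12$ for $\ell\ge n$. Proposition 8 gives the width. By (5), $n=O(\kappa^4\log\kappa)$. After $O(\log\frac1\beta)$ further steps, the first term of (9) is at most $\beta$. ∎

**Proof of Corollary 10.** We first check that small steps preserve smoothness and positivity. Suppose that $q_\ell$ has a smooth positive density. By (4),
$$\beta_\ell f_\ell=\mathcal K\big(p-q_\ell+\mathrm{div}(q_\ell\nabla f_\ell)\big).$$
The operator $\mathcal K$ gains more than four Sobolev derivatives, so iterating this identity shows that $f_\ell\in C^\infty$. Also $[f_\ell]\le C(k)/\beta_\ell$ by (3) and Lemma 4. If $\varepsilon_\ell<\beta_\ell/C(k)$, then $\mathrm{id}+\varepsilon_\ell\nabla f_\ell$ is a smooth diffeomorphism of $\mathbb T^d$. So $q_{\ell+1}$ also has a smooth positive density.

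We now proceed in stages. In stage $i$, apply the last assertion of Theorem 7 with $T=2$, $\rho_*=p$, and $\rho_0$ equal to the current density. Choose $\beta$ admissible and so small that $C\kappa^{-2}\le2^{-i}$. Choose $\varepsilon$ admissible with $\varepsilon<\beta/C(k)$, and take $\lfloor2/\varepsilon\rfloor$ steps.

Let $d_i$ be the $W_1$ distance to $p$ at the start of stage $i$. By (10), the distance stays below $d_i+2^{-i}$ during the stage, and $d_{i+1}\le d_i/e+2^{-i}$. Hence $W_1(q_\ell,p)\to0$. By Lemma 4, $\mathrm{MMD}\le C\,W_1$, so $\mathcal F(q_\ell)\to0$ as well. ∎
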